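# Optimal Semi-Implicit Variational Inference: The Latent Dimension Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how many network evaluations are needed to reach a stationary point of the exact evidence lower bound (ELBO) in semi-implicit variational inference. We consider Gaussian conditionals in $d$ latent dimensions, a mixing network that is Lipschitz and smooth in its parameters, and a smooth posterior with Gaussian tails. Bringing the squared gradient norm below $\delta$ costs $\tilde\Theta(\delta^{-\max\{6,\,d+4\}/4})$ evaluations if the noise is always drawn afresh, and $\tilde\Theta(\delta^{-\max\{6,\,d+3\}/4})$ if the solver may choose and revisit it. The exponent $9/4$, which Moens et al. obtained for a pooled surrogate of the ELBO, can therefore be lowered to $3/2$ when $d\le3$, is optimal when $d=6$, and is unattainable when $d\ge7$. We also find both exponents under every higher polynomial moment condition.

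## 1 Introduction

Variational inference fits a distribution to a posterior by maximising the ELBO. Semi-implicit variational inference (SIVI) [1] takes that distribution to be a mixture whose components are placed by a network fed with noise. Such mixtures are expressive and easy to sample, but their density is an intractable integral, and it enters the ELBO inside a logarithm.

Several remedies have been proposed. The method of [2] writes the gradient through the conditional law of the noise given the latent variable, and samples that law by a Markov chain. Later work uses importance sampling [3] or a learned score [4]; the stationarity bound in [4] keeps the score error as an additive term. The guarantees in [5] concern a kernel Stein discrepancy in place of the ELBO.

Closest to us, Moens et al. [6] freeze a pool of outer samples and treat the result as a compositional problem. Their solver, CI-VI, is shown to need $O(\delta^{-9/4})$ oracle calls. Variance reduction gives $O(\delta^{-3/2})$ for compositional problems [7, 8], and multilevel estimators handle nested expectations without a pool [9]. All these analyses, however, require a Lipschitz and smooth outer function. For the logarithm, this means that its argument stays away from zero, which leaves out the cost of regions where the mixture is thin. On the negative side, [10] proves an $\Omega(\delta^{-3/2})$ bound for general mean-square smooth oracles. Statistical lower bounds are also known for the entropy [11] and the score [12] of one fixed Gaussian mixture, but a solver need not estimate either at any prescribed parameter.

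We give matching upper and lower bounds for the exact ELBO, with no assumption on density ratios. To our knowledge, they are the first to show that the latent dimension enters the exponent of $\delta$, and that revisiting noise saves a polynomial factor. Our solver combines the identity of [2], recursive gradients [13], and a sampler based on the soft local times of Popov and Teixeira [14]. Our hard instances force every solver through many independent entropy estimation problems. Each of these uses separated atoms as in [11], spread over a distant region as in [12], with moment-matched priors as in [15].

## 2 Reservoir implicit variational inference (RI-VI)

We first fix the model and the oracles. Section 2.2 then rewrites the gradient, and Section 2.3 presents the solver and the main theorem. Proofs are in the appendix.

### 2.1 Semi-implicit variational inference

Let the posterior be $\pi\propto e^{-V}$ on $\mathbb R^d$, with $V$ known, and let $\varphi$ be the $\mathcal N(0,I_d)$ density. The noise $\omega$ has a standard Gaussian law $\rho$ of any dimension. For $\theta\in\mathbb R^p$, put

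$$q_\theta(z)=\mathbb E_\omega\,\varphi(z-\mu_\theta(\omega)),\qquad \mathcal L(\theta)=\mathrm{KL}(q_\theta\|\pi)=\underbrace{\int q_\theta\log q_\theta}_{\mathcal H(\theta)}+\underbrace{\int Vq_\theta}_{\mathcal V(\theta)}+\text{const}.\tag{1}$$

Up to a constant, $\mathcal L$ is the negative ELBO. Write $J_\theta(\omega)=\partial_\theta\mu_\theta(\omega)$. We count calls to one of two oracles.

- **Fresh oracle.** The solver names two parameters. The oracle draws a new $\omega\sim\rho$ and returns it, together with $\mu$ and $J$ at both parameters.
- **Replay oracle.** The solver names any pair $(\theta,\omega)$ and receives $\mu_\theta(\omega)$ and $J_\theta(\omega)$.

Two replay calls simulate a fresh call. We say that an oracle has a *free pool* if each call also returns $\mu$ and $J$, at the named parameters, for every member of a noise sample drawn in advance. The oracles of [6] can be computed from the fresh oracle with a free pool.

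### 2.2 SIVI in a replica form

Draw $z\sim q_\theta$. Given $z$, draw $\omega_0,\omega_1,\omega_2$ independently from the reverse conditional $\varphi(z-\mu_\theta(\omega))\rho(d\omega)/q_\theta(z)$. We call this the *replica law* and write $\mathbb E_\theta$ for its expectation. Each residual $u_i=z-\mu_\theta(\omega_i)$ is marginally standard Gaussian, however small $q_\theta$ may be in places. The identity of [2] reads

$$\nabla\mathcal H(\theta)=-\mathbb E_\theta[J_\theta(\omega_0)^{\mathsf T}u_1].\tag{2}$$

Lemma 1 gives a companion for differences. With $v=\theta'-\theta$, $v_i=J_{\theta+sv}(\omega_i)v$ and $\lambda_i=\langle u_i,v_i\rangle$,

$$\begin{aligned}\nabla\mathcal H(\theta')-\nabla\mathcal H(\theta)={}&-\mathbb E_{\theta'}\big[(J_{\theta'}-J_\theta)(\omega_0)^{\mathsf T}u_1\big]\\&+\int_0^1\mathbb E_{\theta+sv}\big[J_\theta(\omega_0)^{\mathsf T}\big(v_1-(\lambda_0+\lambda_1-\lambda_2)u_1\big)\big]\,ds.\end{aligned}\tag{3}$$

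Neither formula contains a density ratio. What remains is to produce replicas cheaply while $\theta$ moves.

### 2.3 A near-optimal solver

**Algorithmic development.** Put $\varepsilon=\sqrt\delta$ and

$$\ell=\lceil\log(1/\varepsilon)\rceil,\quad h=\varepsilon/(2L),\quad N=\lceil\ell^7/\varepsilon^2\rceil,\quad \eta=\varepsilon/\ell^3,\quad R=\eta^{-1/\alpha}.$$

Here $L$ is the smoothness constant of Appendix B.1, and $\alpha$ is the moment order in Assumption 1. The outer loop is normalised descent with recursive estimates [13].

> **Algorithm 1: RI-VI.** Start from $\theta_0=0$. For $t=0,1,\dots$:
>
> 1. If $t$ is a multiple of $\lfloor1/(\ell h)\rfloor$, begin a new *block* with *anchor* $\theta_t$. Let $g_t$ be the mean of $N$ estimates of $\nabla\mathcal L(\theta_t)$.
> 2. Otherwise, let $g_t$ be $g_{t-1}$ plus the mean of $\lceil Nh\rceil$ estimates of $\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\theta_{t-1})$.
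> 3. If $|g_t|\le3\varepsilon/4$, return $\theta_t$. Otherwise, set $\theta_{t+1}=\theta_t-hg_t/|g_t|$.

The estimates come from (2), from (3) with uniform $s$, and from ordinary reparameterisation for $\mathcal V$. They are truncated as described in the appendix.

**On practicability.** Rejection sampling from the reverse conditional is costly when $z$ lies in the tail. But a noise value whose image is near the origin cannot reach radius $r$ until $\theta$ has travelled a distance of order $r$. One search for tail values can thus serve for about $r$ blocks.

For each $r\in\{4\ell,8\ell,16\ell,\dots\}$ with $r\le R$, consider the shell $r\le|z|<2r$, and enlarge the first shell to the ball $|z|<8\ell$. Each shell has two independent reservoirs, with parameters

$$H_r=\ell r^d/\eta,\qquad N_r=\ell^{d+1}rN+2\ell^2H_r.$$

> **Algorithm 2: Reservoir for radius $r$.**
>
> *Every $r/4$ blocks:* Replace the contents by a Poisson$(N_r)$ number of draws from $\rho$, with independent *heights* uniform on $[0,N_r]$. Evaluate them at the anchor. If $r>4\ell$, drop those with $|\mu|<r/2$.
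>
> *Every block:* Evaluate the stored values at the current anchor $a$.
>
> *On a request $(\theta,z)$:* Let $A=\{\omega:|\mu_a(\omega)-z|\le\ell\}$. Go through the stored values in $A$ of height at most $H_r$, lowest first. Remove each, evaluate it at $\theta$, and accept it with probability $e^{-|z-\mu_\theta(\omega)|^2/2}$. Stop at the first acceptance, return that value, and let $\tau$ be its height. If there is none, report failure and set $\tau=H_r$. Lower all remaining heights in $A$ by $\tau$.

To draw a replica, sample $\omega_0$ and $u_0$ afresh and set $z=\mu_\theta(\omega_0)+u_0$. Take $\omega_1,\omega_2$ from the two reservoirs of the shell containing $z$, and report failure if there is no such shell. The height update is what keeps the samples valid although the trajectory depends on the reservoirs.

**Theoretical guarantees.** Fix $d\ge1$, $\alpha\ge2$ and $B\ge1$. The parameter dimension $p$ is unrestricted.

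**Assumption 1.**

1. For every $\omega$, the Jacobian $J_\theta(\omega)$ has operator norm at most $1$ and is $1$-Lipschitz in $\theta$.
2. $\nabla V$ is $B$-Lipschitz and $|\nabla V(0)|\le B$.
3. $\mathcal L(0)\le B$.
4. $\mathbb E|\mu_\theta(\omega)|^\alpha\le B^\alpha$ whenever $\mathcal L(\theta)\le\mathcal L(0)$.

For $\alpha=2$, the last condition is automatic, after enlarging $B$, when the posterior has Gaussian tails (Appendix A).

Let $Q_{\rm replay}(\delta)$ and $Q_{\rm fresh}(\delta)$ be the smallest budgets with which a randomised solver returns, on every such instance and with probability at least $2/3$, a point with $|\nabla\mathcal L|^2\le\delta$.

**Theorem 1 (Optimal oracle complexities).** *As $\delta\to0$,*

$$Q_{\rm replay}(\delta)=\tilde\Theta\Big(\delta^{-3/2}+\delta^{-1-\frac{d-1}{2\alpha}}\Big),\qquad Q_{\rm fresh}(\delta)=\tilde\Theta\Big(\delta^{-3/2}+\delta^{-1-\frac{d}{2\alpha}}\Big).$$

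*RI-VI attains the first bound. The lower bounds hold with $\pi=\mathcal N(0,I_d)$ and scalar noise. For a suitable constant $C$, the second term in each formula remains a lower bound with a free pool of any size up to $\delta^{-1/2-d/(2\alpha)}/\log^C(1/\delta)$.*

## 3 Hard instances and results

**The construction.** One coordinate of $\theta$ acts as a clock that passes through $T$ stages. Each stage has a hidden key, and a point can be stationary only if it correlates with all the keys. The gradient leading towards a key is hidden in the shape of the mixture, so it must be learned from samples.

For $\alpha=2$, ignoring logarithms, a stage spreads mass $\varepsilon$ over $\varepsilon^{-d/2}$ sites within radius $\varepsilon^{-1/2}$. Nothing about its key is revealed until some site has been hit many times, which takes $\varepsilon^{-1-d/2}$ calls. Against the replay oracle, each stage carries a new set of noise values outwards. This uses a clock interval of length $\varepsilon^{-1/2}$ and leaves room for $\varepsilon^{-1/2}$ stages. Against the fresh oracle, the same values can stay outside, and there is room for $\varepsilon^{-1}$ stages.

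**Comparison with CI-VI.** For $\alpha=2$, the optimal exponents of $1/\delta$ are as follows. The last two columns are the latent dimensions of the autoencoders in [6].

| $d$ | $\le2$ | 3 | 4 | 5 | 6 | 7 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| Fresh | 3/2 | 7/4 | 2 | **9/4** | 5/2 | 11/4 | 7/2 | 6 |
| Replay | 3/2 | 3/2 | 7/4 | 2 | **9/4** | 5/2 | 13/4 | 23/4 |

This does not contradict [6], whose theorem concerns the pooled objective and has constants that depend on the pool. It does show that, for $d\ge6$, no solver using those oracles reaches exponent $9/4$ on the exact ELBO unless the pool has $\tilde\Omega(\delta^{-(d+2)/4})$ members.

**Lighter tails.** The replay exponent equals $3/2$ exactly when $\alpha\ge d-1$. A network that is also uniformly Lipschitz in its noise satisfies condition 4 for every $\alpha$, with a larger $B$, by Gaussian concentration. For such networks, we obtain $\tilde O(\delta^{-3/2})$ in every fixed dimension. Our hard networks are piecewise constant in the noise.

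## 4 Conclusions and Future Work

We found the oracle complexity of stationarity for the exact semi-implicit ELBO, with and without revisiting noise. The results are worst-case statements in fixed latent dimension, and the powers of the logarithms depend on $d$. The lower bounds apply to any class of variational families containing (1), whereas the upper bounds assume a fixed conditional covariance. Learned covariances and the sharp joint dependence on $d$ and $\delta$ are left for future work.

## References

[1] M. Yin and M. Zhou. Semi-implicit variational inference. ICML, 2018.

[2] M. Titsias and F. Ruiz. Unbiased implicit variational inference. AISTATS, 2019.

[3] T. Pielok, B. Bischl and D. Rügamer. Revisiting unbiased implicit variational inference. arXiv:2506.03839.

[4] Z. Wang, Z. Wu, L. Yu and C. Zhang. Denoising implicit variational inference. arXiv:2610.24509.

[5] Z. Cheng, L. Yu, T. Xie, S. Zhang and C. Zhang. Kernel semi-implicit variational inference. arXiv:2405.18997.

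[6] V. Moens, H. Ren, A. Maraval, R. Tutunov, J. Wang and H. Ammar. Efficient semi-implicit variational inference. arXiv:2101.06070.

[7] J. Zhang and L. Xiao. A stochastic composite gradient method with incremental variance reduction. NeurIPS, 2019.

[8] W. Jiang, G. Li, Y. Wang, L. Zhang and T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

[9] Y. Hu, X. Chen and N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[11] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory, 2020.

[12] J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

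[13] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[14] S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. J. Eur. Math. Soc., 2015.

[15] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Details of Assumptions and Conventions

Constants and hidden logarithmic factors depend only on $d,\alpha,B$, and $\varepsilon$ is sufficiently small. A quantity is *negligible* if it is smaller than every fixed power of $\varepsilon$. An event holds *with overwhelming probability* if its complement has negligible probability. The *sublevel set* is $\{\mathcal L\le\mathcal L(0)\}$.

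If $\int e^{c|z|^2}d\pi<\infty$, the Donsker–Varadhan inequality gives

$$c\,\mathbb E|\mu_\theta|^2\le c\int|z|^2q_\theta\le\mathcal L(\theta)+\log\int e^{c|z|^2}d\pi.$$

This yields condition 4 with $\alpha=2$. It covers a Gaussian prior with a bounded likelihood, as in Bayesian logistic regression.

By Markov's inequality, the criterion $\mathbb E|\nabla\mathcal L|^2\le\delta$ of [6] implies ours with $3\delta$. Our lower bounds therefore apply to it.

## B Theoretical Guarantees

Sections B.1–B.4 prepare the upper bounds, and Sections B.5–B.7 prepare the lower bounds.

### B.1 Smoothness of $\mathcal L$

**Lemma 1.** *Suppose that condition 1 holds and $\mathbb E|\mu_0|^2<\infty$. Then (2) and (3) hold, and $\nabla\mathcal H$ is $5d$-Lipschitz.*

*Proof.* For $|\theta-a|\le1$,

$$(1+|z-\mu_\theta|)\,\varphi(z-\mu_\theta)\le Ce^{-|z-\mu_a|^2/4}.\tag{4}$$

Jensen's inequality and $q_\theta\le1$ give $|\log q_\theta(z)|=O(1+|z|^2)$, locally uniformly in $\theta$. We may thus differentiate under the integral and apply Gaussian integration by parts:

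$$\nabla\mathcal H=\int\log q_\theta\,\nabla_\theta q_\theta=\mathbb E_\theta[J_\theta(\omega_0)^{\mathsf T}u_0\log q_\theta(z)]=\mathbb E_\theta[J_\theta(\omega_0)^{\mathsf T}\nabla\log q_\theta(z)].$$

Since $\nabla\log q_\theta(z)=-\mathbb E_\theta[u_1\mid z]$, this is (2).

The first term of (3) accounts for replacing $J_{\theta'}$ by $J_\theta$. For the second, fix $(z,\omega_0,\omega_1)$ and differentiate $-u_1\varphi(u_0)\varphi(u_1)/q_{\theta+sv}(z)$ in $s$, using

$$\partial_su_1=-v_1,\qquad\partial_s\log\varphi(u_i)=\lambda_i,\qquad\partial_s\log q_{\theta+sv}(z)=\mathbb E_{\theta+sv}[\lambda_2\mid z].$$

The derivative has absolute integral at most $(1+3d)|v|$, so Fubini's theorem gives (3). The first term of (3) has norm at most $\sqrt d\,|v|$, which completes the Lipschitz bound. ∎

For $\mathcal V$, let $G_\theta=J_\theta(\omega)^{\mathsf T}\nabla V(\mu_\theta(\omega)+u)$ with independent $u\sim\mathcal N(0,I_d)$, and let $Z=2+|\mu_\theta(\omega)|+|u|$. Then

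$$\nabla\mathcal V(\theta)=\mathbb EG_\theta,\qquad|G_\theta|\le BZ,\qquad|G_{\theta'}-G_\theta|\le BZ|\theta'-\theta|.\tag{5}$$

On the sublevel set, $\mathbb EZ^2\le C$. Hence there is a constant $L$ such that $|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)|\le L|\theta'-\theta|$ for $\theta$ in that set and all $\theta'$.

### B.2 Recursive estimation and descent

**Lemma 2.** *Let $A_0,\dots,A_n$ be vectors, with $nh\le1$, where $A_t$ is determined before the draws of step $t$. Estimate $A_0$ by averaging $M$ draws and each $(A_t-A_{t-1})/h$ by averaging $\lceil Mh\rceil$ draws. Form $\hat A_t$ by summation. Suppose that each draw, given the past, has bias at most $b$, second moment at most $\sigma^2$ and norm at most $D$, these bounds being fixed before step $0$. Then, with probability at least $1-2e^{-\ell^2}$,*

$$\max_t|\hat A_t-A_t|\le2b+C\big(\ell\sigma/\sqrt M+\ell^2D/M\big).$$

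*Proof.* The biases contribute at most $b+nhb\le2b$. The remainder is a martingale with increments at most $a=2D/M$ and total conditional variance at most $v=2\sigma^2/M$. By [16, Theorem 3.4], the maximal norm of such a Hilbert-space martingale exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$. ∎

We analyse Algorithm 1 up to the first time that $|g_t-\nabla\mathcal L(\theta_t)|>\varepsilon/4$. Before that time, each step lowers $\mathcal L$ by at least $h\varepsilon/2-Lh^2/2=h\varepsilon/4$. So the iterates stay in the sublevel set, there are $O(\ell/\varepsilon)$ blocks, and any returned point has $|\nabla\mathcal L|\le\varepsilon$. It suffices to show that the errors within a block are $o(\varepsilon)$ with overwhelming probability.

For $\mathcal V$, use $G_\theta$ and its differences, set to zero when $Z>\ell/\varepsilon$. By (5), Lemma 2 applies with $M=N$, $b=C\varepsilon/\ell$, $\sigma=C$ and $D=C\ell/\varepsilon$. The error is $o(\varepsilon)$, at a cost of $O(N)$ fresh calls per block. The next two lemmas handle $\mathcal H$.

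### B.3 Analysis of the reservoirs

**Lemma 3.** *RI-VI agrees, with overwhelming probability, with a run in which each replica, given the history, is within total variation $C\eta$ of the replica law. The expected number of calls charged to that run is $\tilde O(\varepsilon^{-1}(N+R^{d-1}/\eta))$.*

*Proof.* Define an *ideal reservoir* by starting from a Poisson process of intensity $\rho\otimes dy$ over all heights $y>0$ and dropping nothing. The history records requests, examined points, acceptance decisions and the times $\tau$, but not unexamined points. Given the history, the unexamined points with their current heights again form such a Poisson process. Indeed, the points inside and outside $A$ are independent, and $\tau$ is a stopping time for the marked process inside $A$, so the strong Markov property applies.

*Accuracy.* For a request at $\theta$, put

$$\lambda(z)=\int_Ae^{-|z-\mu_\theta(\omega)|^2/2}\rho(d\omega),\qquad\bar\lambda(z)=(2\pi)^{d/2}q_\theta(z)\ge\lambda(z).$$

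Since $|\theta-a|\le1$, the integral $\int(\bar\lambda-\lambda)\,dz$ is at most $C\,\mathbb P(|u|>\ell-1)$, which is negligible. Acceptances occur at rate $\lambda$, and the accepted value follows the reverse conditional restricted to $A$. Given $z$, the total variation error is thus at most $1-\lambda/\bar\lambda+e^{-H_r\lambda}$. Multiplied by $q_\theta\le\bar\lambda$, this is at most $2(\bar\lambda-\lambda)+1/H_r$. Integration over the $O(\ell)$ shells gives $O(\eta)$. The probability that $z$ lies in no shell is $O(R^{-\alpha})=O(\eta)$.

*Consumption.* We have $\mathbb E[\tau\mid z]\le\min\{1/\lambda,H_r\}$, and therefore $\bar\lambda\,\mathbb E[\tau\mid z]\le1+H_r(\bar\lambda-\lambda)$. Fix $\omega$ and integrate over $|z-\mu_a(\omega)|\le\ell$. Setting $\tau=0$ when the reservoir is not used, we obtain

$$\mathbb E[\tau\mathbf 1_A(\omega)\mid\text{history before drawing }z]\le C\ell^d.\tag{6}$$

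By optional stopping and (6), a request examines $\mathbb E[\rho(A)\tau]\le C\ell^d$ points on average.

*Finite reservoirs suffice.* Let $w(\omega)$ be the sum of $\tau\mathbf 1_A(\omega)$ since the last refill. It has $O(rN)$ terms, each at most $H_r$. Using (6) and $e^x\le1+2x$ on $[0,1]$,

$$\mathbb Ee^{w(\omega)/H_r}\le e^{C\ell^drN/H_r},\qquad\text{so}\qquad\mathbb P\big(w(\omega)>N_r-H_r\big)\le e^{-\ell^2}.$$

An examined point has current height at most $H_r$. If its initial height exceeds $N_r$, it lies where $w>N_r-H_r$. At any request, the expected number of such points is at most $H_r\,\mathbb E\rho\{w>N_r-H_r\}\le H_re^{-\ell^2}$. With overwhelming probability, none is ever examined.

Dropped points are never needed either. The anchor moves by at most $r/4$ between refills. For $r>4\ell$, any $\omega\in A$ therefore had $|\mu|\ge r-\ell-r/4\ge r/2$ at the refill. So the real and ideal runs agree with overwhelming probability.

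*Cost.* A refill costs $N_r$ calls in expectation. For $r>4\ell$, on average at most $N_r(2B/r)^2$ points survive, and each is evaluated at $r/4$ anchors. For $r=4\ell$, there are only $\ell$ anchors between refills. Maintenance thus costs $\tilde O(N_r/r)=\tilde O(N+r^{d-1}/\eta)$ per block. Summing over shells and blocks, and adding the examined points, gives the bound. ∎

### B.4 Tracking the entropy gradient with fresh noise

**Lemma 4.** *With $\tilde O(\varepsilon^{-2}+\varepsilon^{-1-d/\alpha})$ fresh calls, one can estimate $\nabla\mathcal H$ at all iterates of a block to accuracy $o(\varepsilon)$, with overwhelming probability.*

*Proof.* Number the iterates from the anchor and write $q_t=q_{\theta_t}$.

*The density.* Apply Lemma 2 to $q_t(z)$, using $\varphi(z-\mu_{\theta_0}(\omega))$ and the corresponding difference quotients, with the same draws for all $z$. By (4), we may take $b=0$, $D=C$ and $\sigma^2=Cq_0(z)$. The error $e(z)=\max_t|\hat q_t(z)-q_t(z)|$ is always at most $C$. Cauchy–Schwarz gives

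$$\Big(\int_{|z|\le R}\sqrt{q_0}\Big)^2\le\int q_0(1+|z|)^\alpha\int_{|z|\le R}(1+|z|)^{-\alpha}\le C(\ell+R^{d-\alpha}).$$

By Fubini's theorem and Markov's inequality, with overwhelming probability the bound of Lemma 2 fails only on a subset of this ball of negligible volume. Consequently, some $M=\tilde O(\varepsilon^{-2}+\varepsilon^{-1-d/\alpha})$ ensures that $\int_{|z|\le R}e\le\eta$.

*Its logarithm.* Let $\tau_0=\varepsilon^{4(d+1)}$ and $\Lambda_t=\log(q_t+\tau_0)$. Splitting at $|z-\mu_\theta|=\ell$ shows that

$$|\nabla_\theta q_\theta|\le\ell(q_\theta+\tau_0).\tag{7}$$

Thus $\Lambda_t$ changes by at most $\ell h$ per step and by at most $1$ over the block. Define $\tilde\Lambda_t$ like $\Lambda_t$, with $\hat q_t$ clipped to $[0,1]$ in place of $q_t$. Set $\hat\Lambda_0=\tilde\Lambda_0$, and let $\hat\Lambda_t$ be the pointwise projection of $\tilde\Lambda_t$ onto $[\hat\Lambda_{t-1}-\ell h,\hat\Lambda_{t-1}+\ell h]$. All these functions are $O(\ell)$, and

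$$|\hat\Lambda_t-\Lambda_t|\le\max_{s\le t}|\tilde\Lambda_s-\Lambda_s|\le\frac{C\ell\,e}{q_t+\tau_0}.$$

The first inequality follows by induction. For the second, distinguish whether $e/(q_s+\tau_0)$ is at most $1/2$.

Put $A_t=\int\hat\Lambda_t\nabla_\theta q_t$. Replacing $\hat\Lambda_t$ by $\Lambda_t$ changes this by at most $C\ell^2\eta$ inside the ball, by (7). Outside the ball, the change is at most $C\ell\,\mathbb E_{\theta_t}[|u_0|\mathbf 1_{|z|>R}]\le C\ell^2\eta$. With $\kappa=1/(d+1)$, replacing $\Lambda_t$ by $\log q_t$ costs at most

$$\mathbb E_{\theta_t}\big[|u_0|\log(1+\tau_0/q_t)\big]\le C\Big(\tau_0^\kappa\int q_t^{1-\kappa}\Big)^{1/2}=O(\varepsilon^2).$$

The last integral is bounded by Hölder's inequality with weight $1+|z|^2$. Hence $|A_t-\nabla\mathcal H(\theta_t)|=o(\varepsilon)$.

*The gradient.* We have $A_t=\mathbb E_\omega\Psi_t(\omega)$, where

$$\Psi_t(\omega)=-J_{\theta_t}(\omega)^{\mathsf T}\int\hat\Lambda_t(z)\,\nabla\varphi(z-\mu_{\theta_t}(\omega))\,dz.$$

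Here $|\Psi_t|\le C\ell$ and $|\Psi_t-\Psi_{t-1}|\le C\ell h$, and one fresh call determines both values. Lemma 2, with new draws and $M=N$, estimates every $A_t$ to accuracy $o(\varepsilon)$. ∎

### B.5 A function whose stationary points reveal every key

Fix $T,k\ge1$, a spacing $P\ge30$ and keys $s_1,\dots,s_T\in\{\pm1\}^k$. Write $\theta=(t,x_1,\dots,x_T)$ with $t\in\mathbb R$ and $x_j\in\mathbb R^k$. Put

$$t_j=jP,\qquad t_*=(T+1)P,\qquad y(x)=\frac{x}{\sqrt{1+|x|^2}},\qquad o_j=\frac{\langle s_j,y(x_j)\rangle}{\sqrt k}.$$

Write $[x]$ for $x$ clipped to $[0,1]$, and define the following functions.

- $\beta$ has derivative $-1+2[t-t_*]$ and minimum $0$.
- $\psi_j$ has derivative $[t-t_j]-[t-t_*-1]$ and vanishes for $t\le t_j$.
- $w:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[0,1]$, vanishes outside $(-8,8)$, and has $|w'|\le1/4$.
- $\Phi(o)$ equals $1-32(o-\frac14)_+^2$ for $o\le\frac38$, and $32(\frac12-o)_+^2$ otherwise. In particular, $\Phi'^2=128\Phi$ wherever $\Phi\le1/2$.

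Finally, let

$$U=\beta(t)+\sum_j\Big(3\psi_j(t)\Phi(o_j)+\tfrac12(|x_j|-1)_+^2\Big)\ge0,\qquad f=U-\sum_jw(t-t_j)\,o_j.$$

**Lemma 5.** *If $|\nabla f(\theta)|<1/100$, then $o_j>1/4$ for every $j$.*

*Proof.* Let $A_j=w(t-t_j)+3\psi_j(t)|\Phi'(o_j)|$. We first show that

$$o_j\le1/2\quad\Longrightarrow\quad|\nabla_{x_j}f|\ge\min\{A_j,1\}/40.\tag{8}$$

Drop the index and put $\varrho=\sqrt{1+|x|^2}$. If $|x|\le1$, the component of $-\nabla_xf$ along $s$ is at least $A/\varrho^3\ge A/3$.

If $|x|>1$, the angle $\phi$ between $x$ and $s$ is at least $\pi/4$. The radial component of $\nabla_xf$ is $|x|-1-A\cos\phi/\varrho^3$, and the tangential component has norm $A\sin\phi/\varrho$. Add twice the latter to the former. Since $2\sin\phi-\cos\phi\ge1/\sqrt2$,

$$\sqrt5\,|\nabla_xf|\ge|x|-1+\frac{A}{\sqrt2\,\varrho^3}\ge\frac{\min\{A,1\}}{16},$$

where the last step separates $|x|\le2$ from $|x|>2$. This proves (8).

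Now put $\Sigma=\sum_j\psi_j'(t)\Phi(o_j)$. The derivative $\partial_tf$ differs from $\beta'+3\Sigma$ by at most $1/4$, and equals it when $t\ge t_*$. If $t>t_*+1$, then $\partial_tf\ge1$, which is excluded.

If $t<t_*$, the hypothesis forces $0.24\le\Sigma\le0.42$. An index with $t\in[t_j,t_j+1]$ and $\Phi(o_j)>0$ would have $A_j\ge1$, contradicting (8). Every index contributing to $\Sigma$ therefore has $\psi_j'=1$, $\psi_j\ge1/2$ and $0<\Phi(o_j)\le1/2$. For these indices, $\min\{A_j,1\}^2\ge\Phi(o_j)$. By (8), $|\nabla f|^2\ge\Sigma/1600>10^{-4}$, which is also excluded.

Hence $t\in[t_*,t_*+1]$. There all $\psi_j'=1$, so $3\sum_j\Phi(o_j)\le1.01$. Each $\Phi(o_j)$ is then below $1$, which means $o_j>1/4$. ∎

### B.6 Two pairs of priors

In the lower bounds, $\zeta$ is a small parameter that plays the role of $\varepsilon$ in our conventions. We set $\ell=\lceil\log(1/\zeta)\rceil$ and $k=\ell^2$. Define

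$$\Gamma(a,\xi)=\mathrm{KL}\Big((1-a)\mathcal N(0,1)+\tfrac a2\mathcal N(\xi,1)+\tfrac a2\mathcal N(-\xi,1)\,\Big\|\,\mathcal N(0,1)\Big).$$

Both $\Gamma$ and $\partial_\xi\Gamma$ vanish at $\xi=0$, and Lemma 1 shows that $\partial_\xi\Gamma$ is $6$-Lipschitz in $\xi$. For laws $\nu_\pm$ on $[0,1]$, put $D(\xi)=\frac12\int\Gamma(a,\xi)\,(\nu_+-\nu_-)(da)$. We use two pairs.

- In the *coin pair*, $\nu_\pm$ is the point mass at $\frac12\pm\zeta$.
- In the *matched pair*, $\nu_\pm$ is the law of $\sin^2(\phi/2)$, where $\phi$ has density $(1\pm\cos2\ell\phi)/\pi$ on $[0,\pi]$. By orthogonality of cosines, their moments of order below $2\ell$ agree.

**Lemma 6.** *For each pair, there are $\xi_0\in(0,\ell)$ and $\kappa\in(0,1)$, with $\kappa=\tilde\Theta(1)$, such that*

$$|D'(\xi)-D'(\xi_0)|\le D'(\xi_0)/k\qquad\text{for }|\xi-\xi_0|\le\kappa.$$

*Moreover, $D'(\xi_0)=\Theta(\zeta)$ for the coin pair and $D'(\xi_0)=\tilde\Theta(1)$ for the matched pair.*

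*Proof.* The function $\Gamma$ is smooth for $0<a<1$, convex in $a$, and zero at $a=0$. Hence $\partial_a\Gamma(\frac12,1)>0=\partial_a\Gamma(\frac12,0)$, and $\partial_\xi\partial_a\Gamma(\frac12,\xi_0)>0$ for some fixed $\xi_0\in(0,1)$. For the coin pair, this gives $D'(\xi_0)=\Theta(\zeta)$, while $D''=O(\zeta)$ nearby. Take $\kappa$ to be a small multiple of $1/k$.

For the matched pair, let $H$ be the binary entropy. At $\xi=\ell$, the mixture component can be decoded with negligible error. By Fano's inequality, $\Gamma(a,\ell)$ equals $a\ell^2/2-a\log2-H(a)$ up to a negligible term. For $a=\sin^2(\phi/2)$, the Fourier series of $\log\sin(\phi/2)$ gives

$$-a\log a=(1-\cos\phi)\Big(\log2+\sum_{n\ge1}\frac{\cos n\phi}{n}\Big).$$

The coefficient of $\cos n\phi$ is $-1/(n^3-n)$ for $n\ge2$. For even $n$, the function $-(1-a)\log(1-a)$ has the same coefficient. Thus $D(\ell)=1/(8\ell^3-2\ell)$ up to a negligible term. Since $D(0)=0$, the mean value theorem gives $\xi_0$ with $D'(\xi_0)=\Theta(\ell^{-4})$. Take $\kappa=D'(\xi_0)/(6k)$. ∎

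### B.7 The hard networks

We define three random families, all with $\pi=\mathcal N(0,I_d)$ and $\omega\sim\mathcal N(0,1)$.

| Family | Oracle | Priors | $S$ | $P$ |
|---|---|---|---|---|
| I | replay | coin | $1$ | $3R$ |
| II | replay | matched | $\lceil\zeta^{-d/\alpha}\rceil$ | $3R$ |
| III | fresh | matched | $\lceil\zeta^{-d/\alpha}\rceil$ | $30$ |

A *cell* is a triple $c=(i,\pm,l)$ with $1\le i\le k$ and $1\le l\le S$. Choose grid points $b_c$ so that the $4kS+1$ *sites* $0,\pm b_c$ are at least $10\ell$ apart and have norm at most $R$, where now $R=\Theta(\ell(kS)^{1/d})$. Set

$$m=(40R)^{-\alpha},\qquad\gamma=m\kappa D'(\xi_0)/\sqrt k,\qquad T=\lfloor1/(400\gamma P)\rfloor.$$

In every family, $\gamma=\tilde\Theta(\zeta)$ and $T\to\infty$.

Draw the keys independently and uniformly. Given them, draw $a_{j,c}\sim\nu_{\pm s_{ji}}$ independently for each stage $j$ and cell $c=(i,\pm,l)$.

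Split the range of $|\omega|$ into $I$ intervals of equal probability, with $I$ as large as needed in terms of $\zeta$. Each interval receives a *label* for each stage $j$. With probability $1-m$, the label is idle. Otherwise, it consists of a uniform cell $c_j$ and a mark $\sigma_j\in\{-1,0,1\}$ with probabilities $(a/2,1-a,a/2)$, where $a=a_{j,c_j}$. These choices are independent given the $a_{j,c}$, with one exception: in family III, an interval makes a single choice of idleness and cell for all stages.

Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first is fixed, equals $1$ on $[-8,8]$ and vanishes outside $(-10,10)$. The second equals $1$ on $[-10,10]$, vanishes outside $(-R,R)$, and satisfies $|\chi_2'|+|\chi_2''|\le C/R$. For $c=(i,\pm,l)$, define

$$\xi_{j,c}(\theta)=\chi_1(t-t_j)\,\xi_0\mp\kappa\,w(t-t_j)\,y_i(x_j).$$

With $e_1$ the first basis vector of $\mathbb R^d$, and with the labels of the interval containing $|\omega|$, put

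$$Y_\theta(\omega)=\operatorname{sgn}(\omega)\Big(\sum_j\chi_2(t-t_j)\,b_{c_j}+\sum_j\sigma_j\,\xi_{j,c_j}(\theta)\,e_1\Big).$$

Idle labels contribute zero. In family III, the first sum is replaced by $b_c$ for the shared cell. The terms with index $j$ vanish outside the *window* $|t-t_j|<P/2$, and the windows are disjoint. Thus $|Y_\theta|\le2R$, and its first two derivatives in $\theta$ are $O(\ell)$.

Let $K(\theta)$ be the divergence from $\pi$ of the law of $Y_\theta(\omega)+u$. Let $K^\infty$ be the same quantity with the label frequencies replaced by their probabilities given the $a_{j,c}$. Let $\bar K=\mathbb EK^\infty$, which is deterministic. Convexity of the divergence gives $0\le\bar K\le\frac12m(2R)^2\le1/800$. The network is

$$\mu_\theta(\omega)=Y_\theta(\omega)+\sqrt{2W(\theta)}\,e_1,\qquad W=\tfrac1{100}-\bar K+\gamma U\ge\tfrac1{200}.$$

Since $Y_\theta$ is odd in $\omega$, it has mean zero. Therefore

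$$\mathcal L=K+W=\tfrac1{100}+\gamma U+(K-\bar K).\tag{9}$$

**Lemma 7.** *With probability $1-o(1)$, we have $\sup_\theta|\nabla\mathcal L-\gamma\nabla f|\le\gamma/200$, and the rescaled network $\mu_{\theta/\ell^2}$ satisfies Assumption 1 with $B=1$.*

*Proof.* The divergence of a finite Gaussian mixture is continuous in its weights and centres, and here these range over a compact set. For large $I$, we may therefore assume that $\sup|K-K^\infty|$ is negligible and that each stage has a non-idle fraction at most $2m$. Then $\|Y_\theta\|_{L^\alpha}\le\sqrt2/20$ and $K\le1/400$. By Lemma 1 after rescaling, $K$, $K^\infty$ and $\bar K$ have $O(\ell^2)$-Lipschitz gradients.

*Separating the sites.* Put $\bar\Gamma=\frac12\int\Gamma\,d(\nu_++\nu_-)$ and

$$\Pi(\theta)=\frac m{2kS}\sum_{j,c}\big(\Gamma(a_{j,c},\xi_{j,c})-\bar\Gamma(\xi_{j,c})\big).$$

If $|t-t_j|\ge10$ for all $j$, then $K^\infty$ is deterministic and $\Pi=0$. If $|t-t_j|<10$, let $b$ be the random site that generates $z$. The chain rule for entropy gives

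$$K^\infty=\tfrac12\mathbb E|b|^2-H(b)+H(b\mid z)+\frac m{2kS}\sum_c\Gamma(a_{j,c},\xi_{j,c}),$$

where $H$ now denotes Shannon entropy. The first two terms are deterministic. The third is negligible by Fano's inequality, because the site nearest to $z$ is $b$ whenever $|u|<3\ell$. Hence $E=K-\bar K-\Pi$ is uniformly negligible. Its gradient is $\tilde O(1)$-Lipschitz, so Taylor's theorem gives $\sup|\nabla E|\le2\sqrt{\operatorname{Lip}(\nabla E)\sup|E|}$, which is negligible too.

*Averaging over cells.* The conditional mean of $\Pi$ given the keys is

$$\Pi_0=\frac m{2k}\sum_{j,i}s_{ji}\Big(D\big(\xi_0-\kappa w(t-t_j)y_i(x_j)\big)-D\big(\xi_0+\kappa w(t-t_j)y_i(x_j)\big)\Big).$$

Here we used that $\chi_1=1$ wherever $w\ne0$, and that the two terms cancel elsewhere. In family I, $\Pi=\Pi_0$.

In families II and III, $\partial_\xi\Gamma$ is $O(\ell)$ and Lipschitz on $|\xi|\le\ell+1$. Apply Hoeffding's inequality on a grid of mesh $1/S$ to each of the $2kT$ groups of $S$ cells. With probability $1-o(1)$, this gives $\sup|\nabla\Pi-\nabla\Pi_0|=\tilde O(m/\sqrt S)=o(\gamma)$.

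At most one window is active, and $|\nabla(wy_i)|\le2$. Lemma 6 therefore gives

$$\Big|\nabla\Pi_0+\gamma\nabla\sum_jw(t-t_j)o_j\Big|\le\frac{2m\kappa D'(\xi_0)}k=\frac{2\gamma}{\sqrt k}=o(\gamma).$$

Together with (9), this proves the first claim.

*Admissibility.* Almost everywhere, the Hessian of $\gamma U$ has a $tt$ entry of size $O(\gamma T)$, a mixed block of norm $O(\gamma\sqrt T)$, and diagonal $x_j$ blocks of norm $O(\gamma t_*)$. All are $O(1)$, so $\nabla W$ is $O(\ell^2)$-Lipschitz. Positivity of $W$ then gives $|\nabla W|^2=O(\ell^2W)$. Consequently, $\sqrt{2W}$ is $O(\ell)$-Lipschitz with an $O(\ell^2)$-Lipschitz gradient, and the rescaled network satisfies condition 1.

Condition 2 is immediate. Since $\gamma U(0)=\gamma(t_*+\frac14)\le3/400$, equation (9) gives $\mathcal L(0)\le1/50$. On the sublevel set, $W\le\mathcal L\le1/50$, so $\|\mu_\theta\|_{L^\alpha}\le\sqrt2/20+1/5<1$. ∎

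**Lemma 8.** *Let $n=\lfloor\zeta^{-2}/200\rfloor$ in family I, and $n=\lfloor2kS/m\rfloor$ otherwise. The joint law of $s_j$ and the stage-$j$ labels of $n$ fixed intervals is within total variation $1/10$ of a law under which $s_j$ is uniform and independent of those labels.*

*Proof.* In family I, given the key, the labels are independent, and each has divergence at most $4\zeta^2$ from the law with all $a_{j,c}=1/2$. Pinsker's inequality gives the claim.

In the other families, the sequence of cells is independent of the key, and each cell occurs at most once in expectation. The probability that some cell occurs at least $2\ell$ times is at most $2kS/(2\ell)!=o(1)$. Outside that event, the probability of any sequence of marks within a cell is the integral of a polynomial in $a$ of degree below $2\ell$. It is the same under $\nu_+$ and $\nu_-$, and different cells are independent given the key. ∎

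### B.8 Proof of the Main Theorem

*Upper bounds.* In RI-VI, set an entropy estimate to zero if the sampler fails or some $|u_i|>\ell$. The integrands of (2), and those of (3) divided by $h$, are bounded by $C(1+\sum_i|u_i|^2)$. Under the replica law, the truncation changes their means negligibly. In the ideal run of Lemma 3, Lemma 2 thus applies with $M=N$, $b=C\ell^2\eta$ and $\sigma=D=C\ell^2$. The error is $o(\varepsilon)$, as Appendix B.2 requires. The expected cost is

$$\tilde O\big(\varepsilon^{-3}+\varepsilon^{-2-(d-1)/\alpha}\big).$$

Stopping at ten times this bound leaves a success probability above $2/3$.

For the fresh oracle, run the same descent with the entropy estimates of Lemma 4. Its $O(\ell/\varepsilon)$ blocks cost $\tilde O(\varepsilon^{-3}+\varepsilon^{-2-d/\alpha})$ calls.

*Lower bounds.* Take $\zeta=\varepsilon\log^C(1/\varepsilon)$, with $C$ so large that $\varepsilon<\gamma/(200\ell^2)$. Run a solver on the rescaled random network, and describe its queries in the original coordinates. On the event of Lemma 7, a successful output has $|\nabla f|<1/100$. By Lemma 5, it has $o_j>1/4$ for every $j$.

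Let $n$ be as in Lemma 8. Suppose that the solver makes $Q\le Tn/40$ calls and has a free pool of size at most $n/2$. A call *visits* stage $j$ if it names a parameter in the window of $j$. Each call visits at most two stages. By averaging and Markov's inequality, there is a fixed $j$ that is visited more than $n/2$ times with probability at most $1/10$.

We simulate the run without knowing $s_j$, from a list of $n$ stage-$j$ labels. The simulator generates the other stages itself and computes $W$ as if $\Phi(o_j)$ were constantly $1$. It assigns labels as follows.

- The intervals occupied by the pool receive labels from the list at the start.
- In families I and II, any other interval receives the next label when it first appears in a visit to $j$. Other calls do not involve stage-$j$ labels.
- In family III, the fresh and pooled values occupy distinct intervals with probability $1-o(1)$, since $I$ is large. A call visiting $j$ uses the next label. Any other call needs no stage-$j$ mark, so the simulator draws the idleness and the cell itself.

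The labels of different intervals are independent and identically distributed given the $a_{j,c}$, so this deferred assignment has the correct law. Moreover, $\Phi=1$ and $\Phi'=0$ on $(-\infty,1/4]$. The simulated and real runs can therefore be coupled to agree until the list is exhausted or the solver names a point with $o_j>1/4$.

The simulator names at most $2Q+1$ points, including its output. If $s_j$ were independent of the list, Hoeffding's inequality would bound the probability of $o_j>1/4$ at each point by $e^{-k/32}$. By Lemma 8, the real output has $o_j>1/4$ with probability at most

$$\tfrac1{10}+\tfrac1{10}+(2Q+1)e^{-k/32}+o(1)=\tfrac15+o(1).$$

A valid solver would achieve at least $2/3-o(1)$, so it needs more than $Tn/40$ calls. Up to logarithmic factors, the three families give:

| Family | $T$ | $n$ | $Tn$ |
|---|---|---|---|
| I | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
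| II | $\varepsilon^{-1+1/\alpha}$ | $\varepsilon^{-1-d/\alpha}$ | $\varepsilon^{-2-(d-1)/\alpha}$ |
| III | $\varepsilon^{-1}$ | $\varepsilon^{-1-d/\alpha}$ | $\varepsilon^{-2-d/\alpha}$ |

The bound from family I also holds for the fresh oracle, which the replay oracle can simulate. Substituting $\varepsilon=\sqrt\delta$ proves both formulas and the statement about pools. ∎
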